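# How Far from Completely at Random Can Coordinatewise Ignorable Missing Responses Be?

Claude

*Autonomous unpublished manuscript*

## 1. Properties of coordinatewise ignorable missingness

In this section, we ask how strongly a response $Y$ can depend on its missingness indicator $\delta$ when $Y\perp\delta\mid X_k$ for each of $p$ covariates. Xie, Yan and Tang (2021, Supplement, Section S2) use this condition to justify their multiple-imputation sure independence screening (MI-SIS). For weakly dependent covariates, the largest possible correlation turns out to be of order $1/p$.

Section 2 contains the main results. It treats the same question when every nonempty set of at most $d$ covariates makes $Y$ and $\delta$ independent. For fixed $d$ the answer is of order $p^{-d}$. For $d=p$ it is of order $2^{-p}$ with independent covariates, but becomes $\exp\{-\Theta(\sqrt p)\}$ once an arbitrarily small fixed amount of dependence is allowed. We know of no earlier treatment of this question. All proofs are in Section 3.

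Let $X=(X_1,\ldots,X_p)^\top$ with $p\ge2$. Write $[p]=\{1,\ldots,p\}$, $X_S=(X_k:k\in S)$ and $X_{-k}=X_{[p]\setminus\{k\}}$, and let $\bar\pi=\Pr(\delta=1)\in(0,1)$. The bounds are stated for an arbitrary random variable $Z$. The main case is $Z=\delta$, and a censoring time is another. Dependence is measured by the maximal correlation
$$
\rho(Y,Z)=\sup_{f,g}\,\mathrm{corr}\{f(Y),g(Z)\}.
$$
Call $S\subset[p]$ *ignorable* if $Y\perp Z\mid X_S$. For $Z=\delta$, missingness at random (MAR) means that $[p]$ is ignorable. In general, ignorability passes neither to subsets nor to supersets.

A law of $(X,Y,Z)$ is called a *normal example* if $(Y,Z)$ is a function of $X$ and is centered bivariate normal. Every normal example yields a missing-response model, as follows. Given $(X,Y,Z)$, let $\delta=1$ with probability $5/6$ if $Z>0$, and with probability $1/6$ otherwise. Then MAR and positivity hold, every set ignorable for $Z$ is ignorable for $\delta$, and
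$$
\rho(Y,\delta)\ge|\mathrm{corr}(Y,\delta)|=\tfrac23\sqrt{2/\pi}\,|\mathrm{corr}(Y,Z)|\ge\tfrac12|\mathrm{corr}(Y,Z)|.\tag{1.1}
$$

**Assumption 1.** For a given $d\in[p]$, every $S$ with $1\le|S|\le d$ is ignorable.

With $d=1$, this is the condition under which the MI-SIS statistics estimate $E(X_kY)$. Larger $d$ corresponds to imputing from pairs or groups of covariates, as in screening for interactions.

**Assumption 2.** There is $\lambda\in[1,p]$ such that $\mathrm{var}\{\sum_kh_k(X_k)\}\le\lambda\sum_k\mathrm{var}\{h_k(X_k)\}$ for all square-integrable $h_1,\ldots,h_p$.

Assumption 2 holds with $\lambda=1$ for pairwise independent covariates. If $X$ is a coordinatewise transform of a Gaussian vector with correlation matrix $\Sigma$, it holds with $\lambda=\lambda_{\max}(\Sigma)$ (Guo and Zhang, 2022, Corollary 2). Bounds on this eigenvalue are usual in the screening literature (Fan and Lv, 2008; Fan and Song, 2010).

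**Theorem 1.1.** Let Assumption 2 hold.

(i) (Near Independence) If $q\ge\lambda$ of the singletons are ignorable, then $\rho(Y,Z)\le\lambda/(2q-\lambda)$. In particular, Assumption 1 implies
$$
\rho(Y,Z)\le\frac{\lambda}{2p-\lambda}.\tag{1.2}
$$

(ii) (Validity of Complete Cases) Let Assumption 1 hold with $Z=\delta$. Then the law of $n$ independent copies of $(Y,\delta)$ is within total variation distance $\sqrt{n/2}\,\lambda/(2p-\lambda)$ of the corresponding law with the same marginals and $Y\perp\delta$.

(iii) (Sharpness) If $\lambda<p$ is an integer dividing $p$, there is a normal example satisfying Assumptions 1 and 2 with $d=1$ and $\mathrm{corr}(Y,Z)=\lambda/(2p-\lambda)$. The order $1/p$ is also attained, for even $p$ and $\lambda=3/2$, by a Gaussian linear model with a logistic MAR mechanism.

Theorem 1.1 shows that the coordinatewise condition is very restrictive in the setting for which it was introduced. If $p\gg\lambda\sqrt n$, then even a statistician who saw the missing responses could not, from the pairs $(Y_i,\delta_i)$, asymptotically distinguish the mechanism from one with $Y\perp\delta$. Conversely, if $\mathrm{corr}(Y,\delta)=0.2$, at most $3\lambda$ covariates can satisfy $Y\perp\delta\mid X_k$, however large $p$ is. The theorem does not say that $\delta$ is nearly independent of $X$.

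For $p=2$, it is known that $X_1\perp X_2$, $Y\perp Z\mid X_1$ and $Y\perp Z\mid X_2$ do not imply $Y\perp Z$. The minimum and maximum of two fair bits are a counterexample, and give a standard violation of the Ingleton inequality (see Matúš and Studený, 1995; Boege, 2022). Their correlation is $1/3$, so by (1.2) this example is extremal. The proof of (i) is a form of Bessel's inequality, similar to the argument by which Fan and Song (2010) count large marginal signals.

The same inequality describes what marginal imputation does without any ignorability. Let $m_k(X_k)=E(Y\mid X_k,\delta=1)$. The population version of the $k$th MI-SIS statistic is
$$
r_k^*=E\{\delta X_kY+(1-\delta)X_km_k(X_k)\}=E\{X_km_k(X_k)\}.
$$

**Theorem 1.2.** Let Assumption 2 hold. Suppose that $E(X_k)=0$, $|X_k|\le B$ and $\Pr(\delta=1\mid X_k)\ge\epsilon>0$ for all $k$, and that $\sigma_1^2=\mathrm{var}(Y\mid\delta=1)<\infty$. Then
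$$
\sum_{k=1}^p\big|r_k^*-\mathrm{cov}(X_k,Y\mid\delta=1)\big|\le B\lambda\sigma_1/\epsilon .
$$

Theorem 1.2 indicates that, for bounded $B\sigma_1/\epsilon$, imputation moves only $O(\lambda n^{\varsigma})$ of the $p$ complete-case covariances by as much as a signal level $n^{-\varsigma}$.

## 2. Properties of ignorability of higher order

We now turn to general $d$. For independent covariates the problem has an exact solution. Define
$$
N_{p,d}=\sum_{j=1}^d\binom pj+\binom{p-1}{d}.
$$
Thus $N_{p,1}=2p-1$, $N_{p,p}=2^p-1$, and $N_{p,d}\sim2p^d/d!$ for fixed $d$.

**Theorem 2.1.** If Assumption 1 holds and $X_1,\ldots,X_p$ are independent, then $\rho(Y,Z)\le1/N_{p,d}$. For every $p$ and $d$, some normal example satisfies these conditions and has $\mathrm{corr}(Y,Z)=1/N_{p,d}$.

Theorem 2.1 rests on the orthogonal decomposition of Hoeffding (1948). For dependent covariates that orthogonality is lost, and we use the following assumption in its place.

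**Assumption 3.** There is $K\ge1$ such that, for every $S$ with $0\le|S|\le d$ and every square-integrable $h(X)$,
$$
E\,\mathrm{var}\{h(X)\mid X_S\}\le K\sum_{k\notin S}E\,\mathrm{var}\{h(X)\mid X_{-k}\}.
$$

Assumption 3 is approximate tensorization of variance, that is, a spectral gap for the Gibbs sampler with the coordinates in $S$ held fixed. It holds in the following standard cases.

- For independent covariates it holds with $K=1$ (Efron and Stein, 1981).
- For a Gaussian vector it holds with $K$ equal to the condition number of the covariance matrix (Lemma 1 below).
- If $X$ has a density between $a>0$ and $b$ with respect to a product measure, it holds with $K=b/a$. This follows by the comparison argument of Holley and Stroock (1987), because each expected conditional variance is a minimum of mean squared errors.

For random variables $f$ and $g$ with unit variances, let $\bar c_s$ be the average of $E\,\mathrm{cov}(f,g\mid X_S)$ over all sets $S$ of size $s$. In particular, $\bar c_0=\mathrm{cov}(f,g)$.

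**Theorem 2.2.** Let $1\le j\le d$.

(i) (Extrapolation Inequality) Under Assumption 3, all $f$ and $g$ with unit variances satisfy
$$
\Big|\sum_{s=0}^j(-1)^s\binom js\bar c_s\Big|\le4\Big(\frac{37Kj^2}{p}\Big)^j .
$$

(ii) (Near Independence) Under Assumptions 1 and 3,
$$
\rho(Y,Z)\le4\Big(\frac{37Kj^2}{p}\Big)^j .
$$
If moreover $d\ge\sqrt{p/K}/16$, then $\rho(Y,Z)\le30\exp(-\sqrt{p/K}/9)$.

(iii) (Gaussian Copulas) Let $X$ be a coordinatewise strictly monotone transform of a Gaussian vector whose correlation matrix, possibly singular, has largest eigenvalue $\lambda$. Then Assumption 1 alone implies $\rho(Y,Z)\le4(24000\,\lambda j^2/p)^j$.

Part (i) needs no ignorability. It shows that the unadjusted covariance is determined, up to $O(p^{-j})$, by the covariances adjusted for $1,\ldots,j$ covariates. Hence (ii) is stable under small violations of Assumption 1.

The key step is Lemma 3, a dimension-free bound on the $j$th inclusion–exclusion difference of the conditional expectation operators. The closest earlier result known to us is due to Anari et al. (2024), who proved for discrete laws that a Gibbs sampler gap implies spectral independence. That is the case $j=1$ of Lemma 3, with the better constant $K$. Lemma 3 covers all orders, and the next theorem shows that its growth in $j$ is optimal. Gur, Lifshitz and Liu (2022) obtain approximate Hoeffding decompositions of all orders, but they need conditional pairwise correlations that are small depending on the dimension.

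To state the converse, let $\rho_K^*(p,d)$ be the supremum of $\rho(Y,\delta)$ over all laws that satisfy MAR and Assumptions 1 and 3 with $Z=\delta$.

**Theorem 2.3.** Let $K>1$ and $\kappa=(K-1)/\{3(K+1)\}$. In (i) and (ii), the inequality of Assumption 3 holds with constant $K$ for all $S\subset[p]$.

(i) (Low Orders) If $d\le\sqrt p$, there is a normal example satisfying Assumption 1 with
$$
|\mathrm{corr}(Y,Z)|\ge\kappa^2\Big(\frac{\kappa^2d^2}{40p}\Big)^d .
$$

(ii) (All Orders) There is a normal example in which every nonempty set is ignorable and
$$
|\mathrm{corr}(Y,Z)|\ge(\kappa/2)^{2\sqrt p+3}.
$$

(iii) (Optimal Rate) Let $d_*=\min(d,\sqrt p)$. For $p\ge(210K)^2$ and all $d\in[p]$,
$$
\log\frac1{\rho_K^*(p,d)}\asymp d_*\log\frac{2p}{d_*^2},
$$
with constants depending only on $K$.

Theorems 2.1 and 2.3 show that the independent case is unstable. With independent covariates, the worst correlation is $(d/p)^d$ up to a factor $e^{O(d)}$, and it decreases to about $2^{-p}$. For any fixed $K>1$, however close to one, $d$ is replaced by $d^2$ in the base. Ignorability of the sets larger than $\sqrt p$ then changes the exponent by at most a constant factor.

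The laws in Theorem 2.3 are extremal constructions and are not meant as models for data. We do not determine the optimal dependence on $K$, or whether $j^2$ can be reduced in Theorem 2.2(iii). For binary $Z$, the constant in Theorem 2.1 is determined only up to the factor in (1.1).

## 3. Proofs of all theorems

Let $P_S=E(\cdot\mid X_S)$, an orthogonal projection on $L^2$. The inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ denotes both the Hilbert space norm and the operator norm. Define
$$
P_{-k}=P_{[p]\setminus\{k\}},\qquad L_k=I-P_{-k},\qquad
\Delta_T=\sum_{S\subset T}(-1)^{|T|-|S|}P_S,\qquad D_j=\sum_{|T|=j}\Delta_T .
$$
For real $f,g\in L^2$, we have
$$
E\,\mathrm{cov}(f,g\mid X_S)=\langle f,g\rangle-\langle f,P_Sg\rangle.\tag{3.1}
$$
When bounding $\rho(Y,Z)$, we take $f=f(Y)$ and $g=g(Z)$ with mean zero and variance one, and put $c=\langle f,g\rangle$. By (3.1), $\langle f,P_Sg\rangle=c$ for every ignorable $S$.

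**Proof of Theorem 1.1.** Let $Q$ be a set of $q$ indices. Consider the map $(h_k)_{k\in Q}\mapsto\sum_{k\in Q} h_k(X_k)$ on centered functions. By Assumption 2 its squared norm is at most $\lambda$. Its product with its adjoint is $D=\sum_{k\in Q}(P_k-P_\emptyset)$, so
$$
0\preceq D\preceq\lambda I.\tag{3.2}
$$
If the singletons in $Q$ are ignorable, then
$$
(q-\lambda/2)|c|=|\langle f,(D-\tfrac\lambda2I)g\rangle|\le\lambda/2,
$$
which proves (i).

Since $\delta$ is binary, the $\chi^2$ divergence of the law of $(Y,\delta)$ from the product of its marginals is
$$
\frac{\mathrm{var}\{E(\delta\mid Y)\}}{\bar\pi(1-\bar\pi)}=\rho^2(Y,\delta).
$$
This bounds the Kullback–Leibler divergence, which is additive over independent copies. Pinsker's inequality now gives (ii).

For the first claim in (iii), take the example of Theorem 2.1, constructed below, with $p/\lambda$ covariates and $d=1$. Repeat each covariate $\lambda$ times. Assumption 2 holds by the Cauchy–Schwarz inequality, and the correlation is $1/(2p/\lambda-1)$.

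For the second claim, let $X\sim N(0,\Sigma)$ consist of $p/2$ independent pairs, each with unit variances and correlation $1/2$. Let $u\in(1/4,1/2]$ solve $u+1/u=4-3/p$. Define $\beta$ and $\gamma$ by
$$
\Sigma\beta=p^{-1/2}(1,u,\ldots,1,u)^\top,\qquad \Sigma\gamma=p^{-1/2}(u,1,\ldots,u,1)^\top .
$$
Direct calculation gives $\beta^\top\Sigma\beta=\gamma^\top\Sigma\gamma=\frac23(1-u+u^2)$, and
$$
\beta^\top\Sigma\gamma=\tfrac13(4u-1-u^2)=u/p=(\Sigma\beta)_k(\Sigma\gamma)_k\quad\text{for all }k.
$$
Let $Y=\beta^\top X+\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$. Let $\Pr(\delta=1\mid X,Y)=\ell(\gamma^\top X)$, where $\ell$ is the logistic function. The last display gives $Y\perp\gamma^\top X\mid X_k$, and hence $Y\perp\delta\mid X_k$. By Gaussian integration by parts, $\mathrm{cov}(Y,\delta)=(u/p)E\ell'(\gamma^\top X)\asymp1/p$. ∎

**Proof of Theorem 1.2.** Put $\mu_1=E(Y\mid\delta=1)$ and $\pi_k=\Pr(\delta=1\mid X_k)$. Define the centered variables
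$$
u_k=E\{\delta(Y-\mu_1)\mid X_k\}=\pi_k(m_k-\mu_1),\qquad v_k=\pi_k-\bar\pi.
$$
Since $E(X_k)=0$,
$$
r_k^*-\mathrm{cov}(X_k,Y\mid\delta=1)=E\Big\{X_ku_k\Big(\frac1{\pi_k}-\frac1{\bar\pi}\Big)\Big\}=-E\frac{X_ku_kv_k}{\bar\pi\pi_k}.
$$
By (3.2), $\sum_k\|u_k\|^2\le\lambda\bar\pi\sigma_1^2$ and $\sum_k\|v_k\|^2\le\lambda\bar\pi$. The Cauchy–Schwarz inequality completes the proof. ∎

The following lemma is standard; see Amit (1996) for the reduction to linear functions.

**Lemma 1.** Let $G$ be a finite Gaussian vector whose covariance matrix has eigenvalues in $[\omega,K\omega]$, where $\omega>0$. If the sets $B_1,\ldots,B_q$ cover its index set, then every square-integrable $h(G)$ satisfies
$$
\mathrm{var}\{h(G)\}\le K\sum_kE\,\mathrm{var}\{h(G)\mid G_{B_k^c}\}.
$$
The eigenvalue condition is preserved by conditioning on some coordinates of $G$.

**Proof.** Take $G$ centered. Let $\Pi_k$ be the projection of the linear span of $G$ onto the linear span of $G_{B_k^c}$. For a vector $v$,
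$$
\sum_k\|(I-\Pi_k)v^\top G\|^2\ge\omega\sum_k|v_{B_k}|^2\ge\omega|v|^2\ge K^{-1}\|v^\top G\|^2 .
$$
The $s$th Wiener chaos is the $s$th symmetric tensor power of the linear span of $G$, and $E(\cdot\mid G_{B_k^c})$ acts on it as $\Pi_k^{\otimes s}$ (Janson, 1997, Chapter 4). For $s\ge1$ we have $\Pi_k^{\otimes s}\preceq\Pi_k\otimes I^{\otimes(s-1)}$. Hence $\sum_k(I-\Pi_k^{\otimes s})\succeq K^{-1}I$, and summing over the chaoses gives the inequality.

The last claim holds because a conditional covariance matrix is the inverse of a principal submatrix of the precision matrix. ∎

The next lemma turns a Gaussian vector into covariates by additive secret sharing (Karnin, Greene and Hellman, 1983). The encoding is chosen so that Assumption 3 holds with no loss in the constant.

**Lemma 2.** Let $G=(G_a)$ be a finite Gaussian vector whose covariance matrix has eigenvalues in $[\omega,K\omega]$, where $\omega>0$ and $K>1$. Give each index $a$ a nonempty label $T_a\subset[p]$, and put $\mathcal I(S)=\{a:T_a\subset S\}$. Then there is $X$ with the following properties.

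(i) $G$ is a function of $X$. For every $S$, the conditional law of $G$ given $X_S$ equals its conditional law given $G_{\mathcal I(S)}$.

(ii) The inequality of Assumption 3 holds with constant $K$ for every $S\subset[p]$.

If the $G_a$ are independent, then (i) can be achieved with independent $X_1,\ldots,X_p$.

**Proof.** For a large integer $\nu$, let $V_a=\nu(G_a,G_a^2)\in\mathbb R^2/\mathbb Z^2$. If two distinct reals $x,x'$ have the same image under this map, then $x-x'$ and $x^2-x'^2$ are rational, so $x$ is rational. Thus $V_a$ determines $G_a$ almost surely.

Given $G$, and independently over $a$, draw shares $(U_{ak})_{k\in T_a}$ in $\mathbb R^2/\mathbb Z^2$ uniformly subject to $\sum_kU_{ak}=V_a$. Let $X_k=(U_{ak}:T_a\ni k)$. A Borel isomorphism makes $X_k$ real-valued without changing the $\sigma$-field it generates.

Fix $S$. From the shares contained in $X_S$, discard one for each $a\in\mathcal I(S)$, and call the remaining collection $U^S$. For every $a$, at least one share is absent from $U^S$. Hence $U^S$ is uniform and independent of $G$, and up to null sets
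$$
\sigma(X_S)=\sigma(G_{\mathcal I(S)},U^S).\tag{3.3}
$$
This proves (i). If the $G_a$ are independent, use instead $V_a=F_a(G_a)\in\mathbb R/\mathbb Z$, where $F_a$ is the distribution function of $G_a$. Then (3.3) still holds, and all shares are independent.

To prove (ii), we work in complex $L^2(X)$. For an array $\xi=(\xi_{ak})_{k\in T_a}$ with entries in $\mathbb Z^2$, let
$$
\chi_\xi=\exp\Big(2\pi\mathrm i\sum_{a,k}\xi_{ak}^\top U_{ak}\Big),\qquad \mathcal H_\xi=\{\chi_\xi\varphi(G):\varphi(G)\in L^2\}.
$$
Call $\xi$ and $\xi'$ equivalent if, for each $a$, the difference $\xi_{ak}-\xi'_{ak}$ does not depend on $k\in T_a$. In that case $\chi_\xi\bar\chi_{\xi'}$ is a function of $G$, so $\mathcal H_\xi=\mathcal H_{\xi'}$. Fourier expansion in $U^{[p]}$ shows that $L^2(X)$ is the orthogonal sum of the $\mathcal H_\xi$ over the equivalence classes.

Similarly, (3.3) and Fourier expansion in $U^S$ show that $L^2(X_S)$ is an orthogonal sum of spaces $\{\chi_\xi\varphi(G_{\mathcal I(S)})\}$. The arrays occurring here are mutually inequivalent and vanish for $k\notin S$. Therefore every $P_S$ leaves every $\mathcal H_\xi$ invariant. It suffices to prove the inequality for a fixed $S$ on a fixed $\mathcal H_\xi$.

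*Case 1: for every $a$, $\xi_{ak}$ is constant over $k\in T_a\setminus S$.* After replacing $\xi$ by an equivalent array, we may assume that it vanishes for $k\notin S$. Then $\chi_\xi$ is a function of $X_S$ with modulus one. For $h=\chi_\xi\varphi(G)$ and $S'\supset S$, part (i) gives
$$
\|h-P_{S'}h\|^2=E\,\mathrm{var}\{\varphi(G)\mid G_{\mathcal I(S')}\}.
$$
The sets $B_k=\{a:k\in T_a\}$, $k\notin S$, have union $\mathcal I(S)^c$, and $B_k^c=\mathcal I([p]\setminus\{k\})$. Lemma 1, applied conditionally on $G_{\mathcal I(S)}$, gives the required inequality.

*Case 2: $\xi_{ak}\ne\xi_{al}$ for some $a$ and some $k,l\in T_a\setminus S$.* Take nonzero $h_1\in\mathcal H_\xi\cap L^2(X_{-k})$ and $h_2\in\mathcal H_\xi\cap L^2(X_{-l})$, if such elements exist. We can write $h_1=\chi_{\xi'}\varphi_1(G)$ and $h_2=\chi_{\xi''}\varphi_2(G)$. Here $\xi'$ and $\xi''$ are equivalent to $\xi$, we have $\xi'_{ak}=\xi''_{al}=0$, and neither $\varphi_1$ nor $\varphi_2$ involves $G_a$. Thus $h_1\bar h_2$ is a function of $G$ that depends on $G_a$ only through the factor
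$$
\exp\{2\pi\mathrm i\nu(\zeta_1G_a+\zeta_2G_a^2)\},\qquad(\zeta_1,\zeta_2)^\top=\xi_{al}-\xi_{ak}\neq0 .
$$
Given the other coordinates of $G$, the variable $G_a$ is normal with variance at least $\omega$. Whatever its conditional mean, the conditional expectation of this factor has modulus at most $(1+16\pi^2\nu^2\omega^2)^{-1/4}$ if $\zeta_2\ne0$, and at most $\exp(-2\pi^2\nu^2\omega)$ if $\zeta_2=0$.

Choose $\nu$ so that both bounds are at most $1-1/K$. Then $|\langle h_1,h_2\rangle|\le(1-1/K)\|h_1\|\|h_2\|$, and so
$$
\|h_1+h_2\|^2\le(2-1/K)(\|h_1\|^2+\|h_2\|^2).
$$
This also holds if $h_1$ or $h_2$ is zero. As in (3.2), it follows that $P_{-k}+P_{-l}\preceq(2-1/K)I$ on $\mathcal H_\xi$. Therefore $K(L_k+L_l)\succeq I\succeq I-P_S$ on $\mathcal H_\xi$, which proves (ii). ∎

**Proof of Theorem 2.1.** Under independence, the $\Delta_T$ are mutually orthogonal projections. Since $\langle f,P_\emptyset g\rangle=0$, Assumption 1 gives
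$$
\langle f,\Delta_Tg\rangle=(-1)^{|T|+1}c\qquad\text{for }1\le|T|\le d.
$$
The remaining projection $\Delta_*=I-\sum_{|T|\le d}\Delta_T$ then satisfies
$$
\langle f,\Delta_*g\rangle=c\sum_{j=0}^d(-1)^j\binom pj=(-1)^d\binom{p-1}dc .
$$
By the Cauchy–Schwarz inequality, the absolute values of all these inner products sum to at most one. Hence $N_{p,d}|c|\le1$.

For attainment, apply the last statement of Lemma 2 to independent standard normal variables $G_T$, $\emptyset\ne T\subset[p]$, where $G_T$ has label $T$. With $b=\binom{p-1}d^{1/2}$, define
$$
Y=\sum_{1\le|T|\le d}G_T+bG_{[p]},\qquad Z=\sum_{1\le|T|\le d}(-1)^{|T|+1}G_T+(-1)^dbG_{[p]}.
$$
Note that $b=0$ if $d=p$. Both variances equal $N_{p,d}$, and the covariance equals one by the binomial identity above. For $1\le|S|\le d$, the pair is conditionally normal given $X_S$, with covariance $1-\sum_{\emptyset\ne T\subset S}(-1)^{|T|+1}=0$. Thus $S$ is ignorable. ∎

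The next lemma is the main step for dependent covariates. Its proof represents an average over random subsets by one operator on a larger space, as in the augmented-space method of Mookerjee (1973), and then uses analytic perturbation theory (Kato, 1966). The perturbation is not bounded uniformly in $p$. After truncation to subsets of size at most $j$, however, it has a relative bound free of $p$, and the truncation leaves the coefficient we need unchanged.

**Lemma 3.** Under Assumption 3, $\|D_j\|\le4(37Kj)^j$ for $1\le j\le d$.

**Proof.** It is enough to work on complex $\mathcal H=L^2(X)$. Let $H_S=\sum_{k\notin S}L_k$. Then $H_SP_S=0$, and Assumption 3 says that $H_S\succeq K^{-1}(I-P_S)$ for $|S|\le j$. For such $S$, the spectrum of $H_S$ therefore lies in $\{0\}\cup[1/K,\infty)$, and $P_S$ is the projection onto its kernel.

*Step 1: the larger space.* Identify $(\mathbb C^2)^{\otimes p}\otimes\mathcal H$ with the space of families $\psi=(\psi_S)_{S\subset[p]}$ in $\mathcal H$. The second basis vector of the $k$th factor corresponds to $k\in S$. For $\tau\in\mathbb C$, define
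$$
\mathbb H(\tau)=\sum_{k=1}^p\begin{pmatrix}1&\tau\\ \tau&\tau^2\end{pmatrix}_{\!k}\otimes L_k=\mathbb H_0+\tau(V+V^*)+\tau^2W,
$$
where the subscript $k$ indicates the factor on which the matrix acts, and
$$
(\mathbb H_0\psi)_S=H_S\psi_S,\qquad(V\psi)_S=\sum_{k\in S}L_k\psi_{S\setminus\{k\}},\qquad(W\psi)_S=\sum_{k\in S}L_k\psi_S .
$$
For real $\tau$, the $2\times2$ matrix has orthonormal eigenvectors $(1,\tau)^\top/\sqrt{1+\tau^2}$ and $(-\tau,1)^\top/\sqrt{1+\tau^2}$, with eigenvalues $1+\tau^2$ and $0$. Diagonalizing in every factor gives, for nonreal $z$,
$$
\big[\{z-\mathbb H(\tau)\}^{-1}\big]_{\emptyset\emptyset}=\sum_{S\subset[p]}\frac{\tau^{2|S|}}{(1+\tau^2)^p}\{z-(1+\tau^2)H_S\}^{-1}.\tag{3.4}
$$

*Step 2: a bound after truncation.* Let a tilde denote compression to the families supported on $|S|\le j$. Then $\|\widetilde W\|\le j$. For such families $\phi$ and $\psi$, the Cauchy–Schwarz inequality gives
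$$
|\langle\phi,V\psi\rangle|\le\Big(\sum_S|S|\,\|\phi_S\|^2\Big)^{1/2}\Big(\sum_S\sum_{k\notin S}\|L_k\psi_S\|^2\Big)^{1/2}\le\sqrt j\,\|\phi\|\,\|\widetilde{\mathbb H}_0^{1/2}\psi\|.\tag{3.5}
$$
Let $|z|=1/(2K)$ and $M=|z-\widetilde{\mathbb H}_0|^{-1/2}$. Every $x$ in the spectrum of $\widetilde{\mathbb H}_0$ satisfies $|z-x|\ge\max\{1/(2K),x/2\}$. Hence $\|M\|^2\le2K$ and $\|\widetilde{\mathbb H}_0^{1/2}M\|^2\le2$. Together with (3.5), these bounds yield
$$
\|M\widetilde VM\|\le2\sqrt{jK},\qquad \|M\widetilde WM\|\le2jK.
$$
For $|\tau|\le1/(6\sqrt{jK})$, it follows that
$$
\big\|M\{\widetilde{\mathbb H}(\tau)-\widetilde{\mathbb H}_0\}M\big\|\le\frac46+\frac2{36}=\frac{13}{18}.
$$
The operator $M(z-\widetilde{\mathbb H}_0)M$ is unitary. Thus $z-\widetilde{\mathbb H}(\tau)$ is invertible, and its inverse has norm at most $2K\cdot18/5$. Consequently,
$$
F(\tau)=\frac1{2\pi\mathrm i}\oint_{|z|=1/(2K)}\big[\{z-\widetilde{\mathbb H}(\tau)\}^{-1}\big]_{\emptyset\emptyset}\,dz
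$$
is analytic, with $\|F(\tau)\|\le4$, on $|\tau|\le1/(6\sqrt{jK})$. Conjugation by the map $\psi_S\mapsto(-1)^{|S|}\psi_S$ takes $\widetilde{\mathbb H}(\tau)$ to $\widetilde{\mathbb H}(-\tau)$, so $F$ is even.

*Step 3: the Taylor coefficients.* Fix a nonreal $z$ on the contour. Expand the resolvents of $\mathbb H(\tau)$ and $\widetilde{\mathbb H}(\tau)$ in Neumann series about $\tau=0$. The operators $W$ and $(z-\mathbb H_0)^{-1}$ preserve $|S|$, while $V$ and $V^*$ change it by one. A term that starts and ends at $\emptyset$ and reaches $|S|=j+1$ therefore has order at least $2j+2$ in $\tau$. So the two $\emptyset\emptyset$ blocks have the same Taylor coefficients through order $2j+1$.

These coefficients are given by the terms of (3.4) with $|S|\le j$. For those terms and for the truncated resolvent, the coefficients are continuous in $z$ on the whole contour, so we may integrate the identity. For $|S|\le j$ and small $\tau$, the contour integral of $(2\pi\mathrm i)^{-1}\{z-(1+\tau^2)H_S\}^{-1}$ is $P_S$. Hence
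$$
F(\tau)=\sum_{|S|\le j}\frac{\tau^{2|S|}}{(1+\tau^2)^p}P_S+O(\tau^{2j+2})\qquad(\tau\to0).
$$

Since $F$ is even, we may substitute $\tau^2=t/(1-t)$. If $|t|\le1/(37jK)$, then $|\tau|^2\le1/(36jK)$. On this disc we obtain an analytic function of $t$ with norm at most $4$, whose expansion at zero is
$$
\sum_{|S|\le j}t^{|S|}(1-t)^{p-|S|}P_S+O(t^{j+1}).
$$
Its coefficient of $t^j$ is
$$
\sum_{|S|\le j}(-1)^{j-|S|}\binom{p-|S|}{j-|S|}P_S=D_j.
$$
Cauchy's estimate proves the lemma. ∎

**Proof of Theorem 2.2.** Take the alternating sum of (3.1) over $S\subset T$, and then sum over all $T$ of size $j$. This gives
$$
\binom pj\sum_{s=0}^j(-1)^{j-s}\binom js\bar c_s=-\langle f,D_jg\rangle .
$$
Lemma 3 and $\binom pj\ge(p/j)^j$ yield (i).

Under Assumption 1 we have $\bar c_1=\cdots=\bar c_j=0$, which gives the first bound in (ii). For the second, take $j=\lfloor\sqrt{p/(37K)}/e\rfloor$. Since $e\sqrt{37}>16$, we have $j\le d$. Then $\rho(Y,Z)\le4e^{-2j}$, and this is trivially true if $j=0$. The claim follows from $4e^2<30$ and $2/(e\sqrt{37})>1/9$.

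For (iii), we may assume $p>24000\,\lambda j^2$. We use Theorem 1.1 of Youssef (2014), with $\varepsilon=1/2$, for the square root of the correlation matrix. It states that a $p\times p$ correlation matrix with largest eigenvalue $\lambda$ has a principal submatrix of order $p'\ge\lfloor p/(4\lambda)\rfloor$ whose eigenvalues lie in $[1/9,9]$. Here $p'\ge p/(8\lambda)\ge j$.

By Lemma 1, the corresponding covariates satisfy Assumption 3 with $K=81$. They also satisfy Assumption 1 with $d$ replaced by $j$. Apply (ii) to them, and note that $37\cdot81\cdot8<24000$. ∎

The last lemma lets many small rotations accumulate along a chain. The idea comes from the Zeno-type interaction-free measurement of Kwiat et al. (1995), which we implement in a Gaussian covariance matrix.

**Lemma 4.** Let $K>1$, and let $\kappa$ be as in Theorem 2.3. Let $m\ge1$ be an integer and $0<\theta<\pi/2$. Let $b_0,\ldots,b_q$ be integers with $|b_r|\le m$ and $b_r\equiv m\pmod 2$, and let $w\in\mathbb R^{q+1}$ be nonzero. Then there is a normal example with the following properties.

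(i) The inequality of Assumption 3 holds with constant $K$ for all $S$, and $\mathrm{var}(Y),\mathrm{var}(Z)\le1$.

(ii) For every $S\ne[p]$, the pair $(Y,Z)$ is conditionally normal given $X_S$, and
$$
\mathrm{cov}(Y,Z\mid X_S)=-\frac{\kappa^2J(\kappa\cos^{p-|S|}\theta)}{\|w\|_1}\sum_{r=0}^qw_r\cos^{|S|}(b_r\theta).\tag{3.6}
$$
Here $0^0=1$, and $J$ is a function with $J(x)\ge x^m$ for $0\le x\le\kappa$.

**Proof.** Let $O$ be the $2\times2$ rotation through the angle $\theta$. Let $O_S=\bigotimes_{k\in S}O$, with rows and columns indexed by the subsets of $S$. The principal submatrix of $O_{[p]}^{\pm1}$ on the subsets of $S$ is $\alpha_SO_S^{\pm1}$, where $\alpha_S=\cos^{p-|S|}\theta$.

For each $r$, choose integers $0=b_{r0},b_{r1},\ldots,b_{rm}=b_r$ with successive differences $\pm1$. Define a symmetric matrix $\Gamma$, indexed by the triples $(r,\ell,T)$ with $0\le\ell\le m$ and $T\subset[p]$, as follows. Its block in position $((r,\ell),(r,\ell'))$ is $I$ if $\ell=\ell'$, and is
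$$
-\kappa\,O_{[p]}^{\,b_{r\ell'}-b_{r\ell}}\qquad\text{if }|\ell-\ell'|=1.
$$
All other blocks vanish.

Let $\Gamma_S$ be the principal submatrix of $\Gamma$ on the indices with $T\subset S$. Let $A$ be the adjacency matrix of the path $0,1,\ldots,m$. The part of $\Gamma_S$ belonging to $r$ equals
$$
R^\top\{(I-\kappa\alpha_SA)\otimes I\}R,\qquad R=\mathrm{diag}\big(O_S^{\,b_{r\ell}}:0\le\ell\le m\big),
$$
and $R$ is orthogonal. Taking $S=[p]$ shows that $\|\Gamma-I\|\le2\kappa$. Inverting shows that
$$
(\Gamma_S^{-1})_{(r,0,\emptyset),(r,m,\emptyset)}=J(\kappa\alpha_S)\cos^{|S|}(b_r\theta),\qquad J(x)=\{(I-xA)^{-1}\}_{0m}.\tag{3.7}
$$
The Neumann series for $J$ has nonnegative terms, and one of them is $x^m$. Hence $J(x)\ge x^m$.

Define unit vectors $u$ and $v$ by $u_r=(|w_r|/\|w\|_1)^{1/2}$ and $v_r=\mathrm{sign}(w_r)u_r$. Consider a centered Gaussian vector $(G,Y,Z)$ with $\mathrm{cov}(G)=\Gamma$, $\mathrm{var}(Y)=\mathrm{var}(Z)=1$, and
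$$
\mathrm{cov}(Y,G_{r,0,\emptyset})=\kappa u_r,\qquad\mathrm{cov}(Z,G_{r,m,\emptyset})=\kappa v_r .
$$
All other covariances involving $Y$ or $Z$ are zero. The new off-diagonal entries form two symmetric matrices, each of norm $\kappa$, supported on disjoint sets of indices. The full matrix thus has eigenvalues in $[1-3\kappa,1+3\kappa]$. It is positive definite, and $(1+3\kappa)/(1-3\kappa)=K$.

Now condition on $G_{r,\ell,\emptyset}=0$ for all $r$ and $\ell$. The remaining vector is centered Gaussian with covariance eigenvalues in the same interval, and the variances of $Y$ and $Z$ are at most one. Give $G_{r,\ell,T}$ the label $T$, give $Y$ and $Z$ the label $[p]$, and apply Lemma 2. This proves (i).

For $S\ne[p]$, the conditional law of $(Y,Z)$ given $X_S$ is its conditional law in the original vector given all coordinates with $T\subset S$, those with $T=\emptyset$ being set to zero. By the Schur complement formula, its covariance is
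$$
-\kappa^2\sum_ru_rv_r(\Gamma_S^{-1})_{(r,0,\emptyset),(r,m,\emptyset)}.
$$
Substituting (3.7) gives (3.6). ∎

**Proof of Theorem 2.3.** Note first that, for $0<\theta\le\pi/(4\sqrt p)$,
$$
\cos^{2p}\theta\ge1-p\theta^2\ge1-\pi^2/16>3/8.\tag{3.8}
$$

For (i), apply Lemma 4 with $m=2d$, $\theta=\pi/(4\sqrt p)$, and $b_r=2r$ for $0\le r\le d$. Since $2d\theta\le\pi/2$, the numbers $z_r=\cos(2r\theta)$ are distinct and lie in $[0,1]$. Take
$$
w_r=\prod_{l\ne r}\frac{z_l}{z_l-z_r}.
$$
Lagrange interpolation at zero shows that $\sum_rw_rz_r^s$ equals one for $s=0$ and equals zero for $1\le s\le d$. By (3.6) and conditional normality, Assumption 1 holds.

It remains to bound $\|w\|_1$. Using $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we obtain
$$
|z_l-z_r|=2\sin\{(l+r)\theta\}\sin(|l-r|\theta)\ge\frac{|l^2-r^2|}{2p}.
$$
The product $\prod_{l\ne r}|l^2-r^2|$ equals $(d!)^2$ for $r=0$, and equals $(d-r)!(d+r)!/2$ for $r\ge1$. Therefore
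$$
\|w\|_1\le(2p)^d\sum_{r=-d}^d\frac1{(d-r)!(d+r)!}=\frac{(8p)^d}{(2d)!}\le\Big(\frac{2e^2p}{d^2}\Big)^d .
$$
Taking $S=\emptyset$ in (3.6), and using (3.8) and $16e^2/3<40$, we get
$$
|\mathrm{corr}(Y,Z)|\ge\kappa^2\Big(\frac{3\kappa^2}8\Big)^d\Big(\frac{d^2}{2e^2p}\Big)^d\ge\kappa^2\Big(\frac{\kappa^2d^2}{40p}\Big)^d .
$$

For (ii), use a single chain with $m=b_0=\lceil2\sqrt p\rceil$, $\theta=\pi/(2m)$ and $w_0=1$. Then $\cos(b_0\theta)=0$, so (3.6) vanishes for every nonempty $S\ne[p]$. The set $[p]$ is ignorable because $(Y,Z)$ is a function of $X$. For $S=\emptyset$, (3.6) and (3.8) give
$$
|\mathrm{corr}(Y,Z)|\ge\kappa^2(\kappa/2)^m\ge(\kappa/2)^{2\sqrt p+3}.
$$

For (iii), combine (1.1) with (i) when $d\le\sqrt p$, and with (ii) when $d>\sqrt p$. Since $\log(2p/d_*^2)\ge\log2$, this gives
$$
\log\{1/\rho_K^*(p,d)\}\le C_Kd_*\log(2p/d_*^2)
$$
for a constant $C_K$ depending only on $K$.

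Conversely, let $j=\min\{d,\lfloor\sqrt p/(210K)\rfloor\}\ge1$. Then $d_*/(420K)\le j\le d_*$ and $148Kj^2/p\le\{j^2/(2p)\}^{1/2}$. By Theorem 2.2(ii), $\rho_K^*(p,d)\le(148Kj^2/p)^j$. Hence
$$
\log\frac1{\rho_K^*(p,d)}\ge\frac j2\log\frac{2p}{j^2}\ge\frac{d_*}{840K}\log\frac{2p}{d_*^2},
$$
which completes the proof. ∎
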